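\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newcommand{\B}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{PairProbe: Stochastic backpropagation through U-Nets\\ in polylogarithmic memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backpropagation through a convolutional network stores a number of activations proportional to the number of pixels $N$. Randomized methods such as XConv compress the inputs of the convolutions, but they keep a record of every pixel of every nonlinearity, so the memory of the whole network remains linear in $N$. We show that the whole network can be compressed. For every convolutional encoder or encoder--decoder, with arbitrary nonlinearities, skip connections and normalization layers, we construct an unbiased gradient estimator that stores $r\cdot\operatorname{polylog}N$ activations. Its variance is $\operatorname{polylog}(N)/r$ times a fixed polynomial in the norms of the exact network's Jacobians. This holds even when every output depends on every input, and the dependence on $r$ and $N$ is optimal up to logarithms. If the input can be reread, the forward pass also fits in polylogarithmic memory, in time $O(N)$ without normalization and $O(N\log^2N)$ with it. We then show that downsampling is what makes this possible. With $m$ stacks of dilated convolutions in its place, every unbiased one-pass compression scheme with bounded variance needs $N^{m/(m+1)}$ bits up to a logarithm, and this exponent is exact.
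\end{abstract}

\section{Introduction}

U-Nets \citep{unet} and other multiscale convolutional networks are standard tools for large images and volumes. The resolution at which they can be trained is limited by the activations that must be held between the forward and backward passes. Checkpointing \citep{griewank,chen} and reversible architectures \citep{gomez} reduce the number of feature maps held, but each map still grows with the number of pixels $N$.

Randomization can shrink the maps themselves. In XConv, \citet{xconv} write the gradient of a convolution weight as a trace and estimate it from $r$ random projections of the layer's input. The memory of that layer no longer depends on $N$. The estimate, however, needs the exact backpropagated residual, and computing it requires the derivative of every later nonlinearity at every pixel. A hundredfold saving in one layer therefore becomes a factor of about two for a network, and $17.5\%$ in their volumetric U-Net experiment. Randomized automatic differentiation (RAD) meets the same obstacle. \citet{rad} found that sampling every layer makes the variance exponential in the depth, and so they keep one bit for each ReLU.

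This leaves open whether an unbiased gradient of the \emph{entire} network can be obtained, with controlled variance, from a record whose size is essentially independent of the resolution. Training on a random crop is unbiased only if the crop contains the receptive field, which in a deep U-Net is the whole image. A single normalization layer also couples all pixels. We show that the answer is nevertheless yes for encoders and encoder--decoders. For dilated networks with the same depth and receptive field, we show that it is no.

\paragraph{Practical implications.} Our estimator, PairProbe, changes neither the architecture nor the objective. It runs the usual forward pass once and saves a few small windows in each layer, at positions drawn in advance. The backward pass visits only these windows, so its cost is polylogarithmic too. The results are asymptotic: the constants are large, and we report no experiments.

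\paragraph{Contributions.}
\begin{itemize}
\item We give an unbiased gradient estimator for all U-shaped networks that stores polylogarithmically many activations. We bound its variance by Jacobian norms of the exact network, with no sampling factor that compounds across layers (Theorem~\ref{thm:main}).
\item We prove a lower bound for all one-pass methods, including adaptive and nonlinear ones. It shows that our memory--variance tradeoff is optimal up to logarithms, and it gives the exact polynomial memory requirement of a family of dilated networks (Theorem~\ref{thm:lower}).
\item We show that a complete training step, forward pass included, runs in polylogarithmic memory and nearly linear time (Theorem~\ref{thm:peak}).
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:opt} gives the algorithm, its peak memory and a comparison with minibatch noise. Section~\ref{sec:related} discusses earlier work. The proofs are in the appendix.

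\section{Overview of PairProbe}\label{sec:overview}

The gradient of a shared weight is a double sum, over the pixel $p$ where the weight is applied and the pixel $q$ where the loss is measured. We sample a pair $(p,q)$ and compute its term exactly. Each term is thus sampled once, however many layers separate $p$ from $q$. Three observations make this work.

First, one term needs few activations. A pixel influences only a bounded number of pixels in each encoder layer, and it depends on only a bounded number in each decoder layer. All paths from $p$ to $q$ therefore stay inside two small windows per layer, even when the receptive field of $q$ is the whole image.

Second, one sampling distribution is good for all weights and all images. Distant pixels communicate only through coarse grids, which have few coordinates. Blocks of the Jacobian far from the diagonal therefore have low rank, and low rank turns a bound on the operator norm into a bound on the sum of squared entries. It then suffices to choose the logarithm of the distance between $p$ and $q$ uniformly.

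Third, a normalization statistic acts as a loss for the layers before it and as a shared weight for the layers after it. Its derivatives can be estimated in the same way. With fresh pairs for each statistic the errors form a martingale, and their variances add.

\section{Theory}\label{sec:theory}

After fixing the class of networks, we treat a single spatial average, then any number of them, and finally the lower bound.

\paragraph*{Setting}
Images have $N=n^d$ pixels, where $n$ is a power of two. Constants in $O(\cdot)$ depend only on $d\ge1$ unless stated otherwise. The grid at scale $j$ is $G_j=(2^j\mathbb Z/n\mathbb Z)^d$, for $0\le j\le J\le\log_2n$. Distances are measured in the periodic maximum norm.

Layer $t\in\{1,\dots,L\}$ lives on the grid $G_{j(t)}$. It has $N_t=N/2^{dj(t)}$ pixels and at most $C$ channels. Each scale has at most $h$ layers, so $L\le h(J+1)$. A \emph{node} is a pair $(t,p)$ with $p\in G_{j(t)}$, and its value is $\B X_t(p)$. For $t$ in a set $\cT$ of $T$ layers, the network also computes the \emph{statistic}
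\[
\mu_t=\frac1{N_t}\sum_p\B X_t(p).
\]
The value of a node is an arbitrary differentiable function of its \emph{parents} in earlier layers, the parameters $\theta$, the statistics of earlier layers, and at most $C$ data values (image, label or conditioning). At the kinks of ReLU or max pooling we use the derivative that automatic differentiation assigns. The function may depend on $p$, which covers zero padding. The loss is the scalar statistic $\mu_L$, and we want $\B g=\nabla_\theta\mu_L$. A \emph{path} is a sequence of nodes, each a parent of the next.

\begin{definition}
The network is \emph{U-shaped with reach $w$}, where $w$ is a power of two, if:
\begin{itemize}
\item[(U1)] $j(1)\le\dots\le j(L_0)=J\ge j(L_0+1)\ge\dots\ge j(L)$ for some $L_0\le L$. Layers up to $L_0$ form the encoder, and the others the decoder.
\item[(U2)] The scale of a node differs from that of each parent by at most one.
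\item[(U3)] If all nodes of a path have scale at most $j$, its ends are within distance $w2^j$.
\end{itemize}
\end{definition}

Suppose each node is within $b$ pixels of its parents, counted on the coarser of the two grids. Charging each step of a path to its coarser end shows that (U3) holds for $w\ge4bh$. The class thus contains plain and residual classifiers and U-Nets with their skip connections, with $w$ independent of the number of scales. Statistics express instance and group normalization, global average pooling and the Dice loss. They express batch normalization once the examples of a minibatch are stacked along the channels.

\paragraph*{Single statistic case}
The \emph{frozen} network treats the statistics read by the nodes as free variables, set to their true values. Write $\psi=(\theta,\mu)$ with $\mu=(\mu_t)_{t\in\cT}$. For $l\le t$, let $\B D_{tl}$ be the Jacobian of $\B X_t$ with respect to $\B X_l$ in the frozen network, with $\B D_{tt}=\B I$. Its block $\B D_{tl}(q,p)$ is the sum, over paths from $(l,p)$ to $(t,q)$, of products of local derivatives \citep{bauer}. Let $\B E_l(p)$ be the derivative of node $(l,p)$ in $\psi$ with its parents held fixed. The derivative in $\psi$ of the mean of $\B X_t$ in the frozen network is
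\begin{equation}\label{eq:A}
\B A_t=\frac1{N_t}\sum_{l\le t}\sum_{p,q}\B D_{tl}(q,p)\,\B E_l(p).
\end{equation}
When the loss is the only statistic, $\B g$ is the $\theta$-part of $\B A_L^\top$.

For $0\le i\le J$, partition the image into dyadic cubes of side $\min(w2^i,n)$, called \emph{$i$-tiles}. Two $i$-tiles are \emph{neighbors} if their indices differ cyclically by at most one along every axis. In particular, a tile is its own neighbor. A \emph{probing pair} $(x,y)$ is drawn as follows:
\begin{quote}
Choose $x\in G_0$ and $i\in\{0,\dots,J\}$ uniformly and independently. Then choose $y\in G_0$ uniformly from the union of the neighbors of the $i$-tile of $x$.
\end{quote}
Let $x_l$ be $x$ rounded down to the grid of layer $l$, and put $\pi_{tl}(q,p)=P(y_t=q,\ x_l=p)$. This probability is an average of $J+1$ explicit products over the axes. We estimate (\ref{eq:A}) by
\begin{equation}\label{eq:est}
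\widehat{\B A}_t(x,y)=\sum_{l\le t}\frac{\B D_{tl}(y_t,x_l)\,\B E_l(x_l)}{N_t\,\pi_{tl}(y_t,x_l)}.
\end{equation}
Call a node of scale $j$ \emph{active} if it is within distance $2w2^j$ of $x$ or $y$, and \emph{stored} if it is within distance $6w2^j$ of $x$ or $y$. Each layer has at most $2(13w)^d$ stored nodes.

\begin{proposition}\label{prop:local}
In a U-shaped network, every path from $(l,x_l)$ to $(t,y_t)$ consists of active nodes, and all parents of active nodes are stored.
\end{proposition}

One backward pass over the active nodes therefore gives $\widehat{\B A}_t(x,y)^\top\B v$ for any vector $\B v$. To bound the variance we use
\[
\kappa_{tl}=\sqrt{N_l/N_t}\;\|\B D_{tl}\|_2,\qquad
\beta_l=\max_p\|\B E_l(p)\|_2,\qquad
\chi=(108w)^d\,hC\,(J+1)^2 .
\]
Here $\kappa_{tl}$ is the operator norm of the Jacobian when feature maps are measured by their root mean square (RMS) over pixels. For a convolution, $\beta_l$ is the largest norm of an input patch.

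\begin{proposition}\label{prop:moment}
In a U-shaped network, $\pi_{tl}(q,p)>0$ whenever $\B D_{tl}(q,p)\neq0$, and
\[
\E\left\|\frac{\B D_{tl}(y_t,x_l)}{N_t\,\pi_{tl}(y_t,x_l)}\right\|_F^2\le\chi\,\kappa_{tl}^2 .
\]
\end{proposition}

Only the end-to-end Jacobian appears in this bound. Nothing is assumed about the norms of the layers in between, or about how influence decays with distance.

\paragraph*{Multiple statistics case}
Stack the matrices $\B A_t$, $t\in\cT$, and split the columns as $[\B A_\theta,\B A_\mu]$. Layers read only earlier statistics, so $\B A_\mu$ is strictly lower triangular. Put $\B R=(\B I-\B A_\mu)^{-1}$, and let $\B e$ be the unit vector that selects $\mu_L$. The chain rule gives
\begin{equation}\label{eq:chain}
\frac{d\mu}{d\theta}=\B R\B A_\theta,\qquad \B g=(\B R\B A_\theta)^\top\B e .
\end{equation}
The matrix $\B R$ is the response of the statistics of the true network to perturbations of those statistics.

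For each $t\in\cT$, independently, let $\widehat{\B A}_t$ be the average of (\ref{eq:est}) over $r$ independent probing pairs. Start from $(\widehat{\B g},\lambda)=(0,\B e)$, a vector with the shape of $\psi$. Take $t\in\cT$ in decreasing order and update
\begin{equation}\label{eq:update}
(\widehat{\B g},\lambda)\leftarrow(\widehat{\B g},\lambda)+\widehat{\B A}_t^\top\lambda_t ,
\end{equation}
where $\lambda_t$ is the block of $\lambda$ that belongs to $\mu_t$. The final $\widehat{\B g}$ is the PairProbe estimate. Set
\[
\kappa=\max_{t\in\cT,\ l\le t}\kappa_{tl},\qquad
\beta=\sum_l\beta_l,\qquad
\gamma=\max(\|\B R\|_2,\|\B R\B A_\theta\|_2),\qquad
\sigma^2=\chi\kappa^2\beta^2 .
\]

\begin{theorem}\label{thm:main}
For every U-shaped network, every input and every $r\ge1$, we have $\E\widehat{\B g}=\B g$. After one forward pass, $\widehat{\B g}$ can be computed from $O(rTLCw^d)$ saved numbers, using $O(rTLw^d)$ vector--Jacobian products of single nodes. Moreover:
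\begin{itemize}
\item[(a)] If $T=1$, then $\E\|\widehat{\B g}-\B g\|^2\le\sigma^2/r$. The parameters read only by layer $l$ have total mean squared error at most $\chi\kappa_{Ll}^2\beta_l^2/r$.
\item[(b)] For any $T$, if $r\ge2\gamma^2\sigma^2$, then $\E\|\widehat{\B g}-\B g\|^2\le4\gamma^4\sigma^2/r$.
\end{itemize}
\end{theorem}

For given Jacobian norms, the resolution enters only through $J\le\log_2n$. Suppose that $h$, $C$, $w$, $\kappa$, $\gamma$ and the $\beta_l$ are bounded. Without normalization, $O(\epsilon^{-2}\log^3N)$ saved numbers then give RMS error $\epsilon\le1$ in the gradient of each layer. With normalization in every layer, $O(\epsilon^{-2}\log^6N)$ numbers give RMS error $\epsilon$ in the full gradient. XConv and RAD save $\Omega(N)$ bits for the same networks.

The constant $\kappa$ need not be bounded. Average pooling and nearest-neighbor upsampling have RMS norm one, but subsampling and max pooling have norm $2^{d/2}$. So $\kappa$ can grow with the number of scales if the network is sensitive to small perturbations of its pixels. Trace estimation pays for such sensitivity too. For one channel and $n_w$ weights, the variance of XConv is of order $n_w\|\B X\|^2\|\delta\B Y\|^2/r$, where $\delta\B Y$ is the residual, and the worst case of this for given $\kappa_{Ll}$ and $\beta_l$ is $\kappa_{Ll}^2\beta_l^2/r$. The next result shows that no one-pass method avoids this factor.

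\paragraph*{Lower bound}
A \emph{one-pass method with $S$ bits} keeps a state in $\{0,1\}^S$, with $S\ge1$. When a layer is executed, it replaces the state by any function of the old state and of the tensors that this layer reads or writes. It computes its estimate from the final state. The weights and an unlimited random seed are available throughout, and computation is free. Sketching, sampling and quantization of activations all fit this model, as does PairProbe at any fixed precision.

We use networks with two channels. Let $K=2^k\le N$ with $k\ge1$. Choose $k$ distinct shifts $s$, each along one axis and of length in $\{1,2,4,\dots,n/2\}$. With $\B T_s$ the circular shift by $s$, let $\B W$ be the composition of the $k$ dilated convolutions \citep{yu}
\begin{equation}\label{eq:golay}
(\B u,\B v)\mapsto\tfrac1{\sqrt2}\,(\B u+\B T_s\B v,\ \B u-\B T_s\B v).
\end{equation}
A \emph{gate} is the entrywise map $\B X\mapsto|\B X+\B z|-1$, which can be built from two ReLUs. Each gate reads its own conditioning map $\B z\in\{\pm1\}^{2N}$. The network $\mathcal N(K,m)$ starts from $\B X=\theta\B 1$, for a scalar $\theta$. It applies $m+1$ blocks of two gates, with $\B W$ between consecutive blocks. The loss is the mean of the $2N$ outputs, and $g$ is its derivative at $\theta=0$. All Jacobians between hidden layers are orthogonal, so $|g|\le1$.

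\begin{theorem}\label{thm:lower}
Let $\widehat g$ be the output of any one-pass method with $S$ bits on $\mathcal N(K,m)$, $m\ge0$. For independent uniform conditioning maps,
\[
(\E\,\widehat gg)^2\le\frac SN\left(\frac{4kS}{K}\right)^m\E\,\widehat g^{\,2}\;\E\,g^2 .
\]
If the method is unbiased on every input, then on some input
\[
\operatorname{Var}(\widehat g)\ge\frac1{2S}\left(\frac K{4kS}\right)^m-\frac1{2N}.
\]
\end{theorem}

We draw three consequences.

\emph{The tradeoff of Theorem~\ref{thm:main} is optimal up to logarithms.} For $m=0$ the network is U-shaped, and the variance is at least $1/(4S)$ when $S\le N/2$. Rescaling the loss and $\theta$ gives $\Omega(\kappa^2\beta^2/S)$ for any prescribed $\kappa\ge1$ and $\beta$. An exact gradient needs $S\ge N$.

\emph{Dilation cannot replace downsampling.} Variance at most one forces
\begin{equation}\label{eq:need}
S\ge\tfrac13\,\bigl(K/(4k)\bigr)^{m/(m+1)} .
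\end{equation}
The network $\mathcal N(N,1)$ has logarithmic depth and a global receptive field, like a U-Net, yet it needs $\Omega(\sqrt{N/\log N})$ bits. For $K=N$ the exponent in (\ref{eq:need}) is exact. \citet[proof of Theorem~6 and Lemma~1]{bravyi} consider a product of known contractions and $m+1$ diagonal sign matrices of size $M$, evaluated between two unit vectors. They read $s$ entries of each sign matrix in turn, and obtain an unbiased estimate with variance at most $M^ms^{-m-1}(1+s/M)^{m+1}$. With $M=2N$ and one sign matrix per block, this is a one-pass method with $2(m+1)s$ bits, because the seed and the earlier signs determine the positions read.

\emph{A polynomial dependence on the reach is necessary.} Use the $k$ shortest shifts and perform each as a sequence of unit shifts. For fixed $m$, this gives a single-scale U-shaped network whose depth and reach are $O(K^{1/d})$. By (\ref{eq:need}), it needs $w^{dm/(m+1)}$ bits up to a logarithm.

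\section{Stochastic optimization with probing pairs}\label{sec:opt}

\subsection{Low-memory backpropagation through the whole network}

Algorithm~\ref{alg} implements (\ref{eq:est}) and (\ref{eq:update}). The adjoints passed between layers are never rescaled. The importance weight is applied once, when an adjoint is turned into a gradient.

\begin{algorithm}[h]
\textbf{Forward pass:}\\
1. Draw $r$ probing pairs for each $t\in\cT$.\\
2. Run the network. Save the statistics, and the values and data of the stored nodes of every pair.\\
\textbf{Backward pass:}\\
Set $(\widehat{\B g},\lambda)=(0,\B e)$. For $t\in\cT$ in decreasing order, and for each pair $(x,y)$ drawn for $t$:\\
1. Place the adjoint $\lambda_t$ at node $(t,y_t)$, and zero elsewhere.\\
2. Backpropagate through the active nodes with the statistics frozen. Let $\B a_l$ be the adjoint at $(l,x_l)$.\\
3. For each $l\le t$, add $\B E_l(x_l)^\top\B a_l\,/\,\bigl(rN_t\,\pi_{tl}(y_t,x_l)\bigr)$ to $(\widehat{\B g},\lambda)$.
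\caption{PairProbe. New pairs are drawn at every training step.}\label{alg}
\end{algorithm}

\subsection{Peak memory}

Algorithm~\ref{alg} still needs the working memory of inference, including the feature maps that wait on skip connections. \citet{xconv} identify these maps as the floor on their savings for U-Nets. This floor can also be removed.

\begin{theorem}\label{thm:peak}
Suppose the data are in read-only storage with random access. Apart from $\theta$ and $\widehat{\B g}$, the PairProbe estimate can be computed in a total working memory of
\[
O\bigl(Cw^d\,[\,h(J+1)^{d+1}+rTL\,]\bigr)
\]
numbers. The number of node evaluations and node vector--Jacobian products is $O(hN+rLw^d)$ if $T=1$, and $O(Th(J+1)N+rTLw^d)$ in general.
\end{theorem}

\subsection{Minibatch noise versus probing noise}

\citet{xconv} argue that approximate gradients are acceptable when their noise is comparable to that of stochastic gradient descent. Our bounds determine the memory this takes.

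\begin{corollary}\label{cor}
Suppose the exact gradient has variance $v>0$ over the data distribution, and let $\sigma$ and $\gamma$ be upper bounds valid for all data. If $r\ge\max(2\gamma^2\sigma^2,\,4\gamma^4\sigma^2/v)$, then PairProbe has total variance at most $2v$. Conversely, let $v=1/(2N')$ for a power of two $N'\le N$. There is a data distribution for $\mathcal N(K,0)$ with gradient variance $v$ on which every unbiased one-pass method with total variance at most $2v$ needs $1/(4v)$ bits.
\end{corollary}

For bounded Jacobian norms, the worst-case memory is thus of order $1/v$ up to logarithms. If gradients keep varying from image to image as the resolution grows, polylogarithmic memory suffices. If each image behaves like $N$ independent samples, so that $v$ is of order $1/N$, linear memory can be unavoidable.

\section{Related work}\label{sec:related}

XConv \citep{xconv} and RAD \citep{rad} are the closest methods, and sampling the path formula for a Jacobian is the idea behind RAD. We sample only the two ends and sum all paths between them. Recent work sketches the inputs of linear layers \citep{khasia}, or inserts independent unbiased masks into successive Jacobians \citep{bakong,ahmed}, so that the noise of one layer is resampled by the next. Other methods backpropagate through a subset of frames or positions \citep{cheng,fang}, or drop the derivative through normalization statistics \citep{mehillaj}. In general this biases the gradient. Sampling terms of the loss \citep{long} or patches under an attention map \citep{katharopoulos} retains the full receptive field of each sample. Tiling combined with checkpointing gives exact gradients for large images \citep{pinckaers}. We know of no earlier unbiased estimator for networks with a global receptive field that has both polylogarithmic memory and a variance bound like that of Theorem~\ref{thm:main}.

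Several of our tools come from elsewhere. The partition used for Proposition~\ref{prop:moment} is that of the fast multipole method and of hierarchical matrices \citep{greengard,hackbusch}, which \citet{fan} used to design networks. Theorem~\ref{thm:peak} follows the idea of Brandt's low-storage multigrid \citep{brandt}. The filters (\ref{eq:golay}) are those of \citet{golay}. The gradient of $\mathcal N(N,m)$ is a version of the Forrelation problem \citep{aaronson}, for which the exponent $m/(m+1)$ is known when an algorithm reads individual entries \citep{bansal,sherstov,bravyi}. For two-fold Forrelation with each sign split between two parties, as in our pairs of gates, \citet{girish} prove an interactive communication bound of order $N^{1/3}$ up to logarithms. Theorem~\ref{thm:lower} allows arbitrary encodings and is sharp for every $m$, but it concerns one pass and unbiased estimation.

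\section{Conclusion and future work}

Randomized compression of activations extends from single convolutions to entire U-shaped networks, at a polylogarithmic cost in the worst-case tradeoff between memory and variance. It does not extend to dilated networks, and hence not to any family of layers that can reproduce their shifts, such as attention with hard position-based heads. We have not determined the best power of the logarithm. Networks that return to fine scales many times, such as stacked U-Nets, violate (U1) and are not covered. Whether the method pays off at current image sizes is a question for experiments.

\appendix
\section{Appendix}

\subsection{Proofs of Propositions 1 and 2 and Theorem 1}

\subsubsection{Proof of Proposition 1}

Let $(s,z)$ lie on a path from $(l,x_l)$ to $(t,y_t)$. Suppose $s$ is in the encoder. By (U1), all earlier nodes of the path have scale at most $j(s)$. Hence $|z-x_l|\le w2^{j(s)}$ by (U3), and $|x_l-x|<2^{j(l)}\le2^{j(s)}$. So $(s,z)$ is active. If $s$ is in the decoder, all later nodes of the path have scale at most $j(s)$, and the same argument applies with $y$.

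Now take a parent, of scale $j$, of an active node. By (U2), the active node has scale at most $j+1$. By (U3), the parent is within distance $2w2^{j+1}+w2^{j+1}=6w2^j$ of $x$ or $y$, so it is stored. \qed

\subsubsection{Preparation lemma for Proposition 2}

Fix $l\le t$, and write $\B D=\B D_{tl}$ and $i_0=\max(j(l),j(t))$. For tiles $P$ and $Q$, let $\B D[Q,P]$ be the submatrix with output pixel in $Q$ and input pixel in $P$. Put $\rho=hC(3w)^d$.

\begin{lemma}\label{lem:rank}
Suppose $P$ and $Q$ are either two $i_0$-tiles, or two $i$-tiles that are not neighbors, with $i_0\le i\le J$. Then $\operatorname{rank}\B D[Q,P]\le\rho$, and consequently
\[
\|\B D[Q,P]\|_F^2\le\rho\,\kappa_{tl}^2\,N_t/N_l .
\]
If $P$ and $Q$ are $J$-tiles that are not neighbors, then $\B D[Q,P]=0$.
\end{lemma}

\begin{proof}
An $i_0$-tile contains at most $w^d$ pixels of the coarser of the two layers. In the first case the submatrix therefore has at most $Cw^d$ rows or at most $Cw^d$ columns.

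In the second case the tiles have side $w2^i$, and every pixel of $P$ is at distance greater than $w2^i$ from every pixel of $Q$. By (U3), each path from layer $l$ in $P$ to layer $t$ in $Q$ contains a node of scale greater than $i$. If $i=J$ there is no such node, and the submatrix vanishes.

Otherwise, let $u$ be the first such node on the path. The path starts at scale at most $i$, so $u$ has scale exactly $i+1$ by (U2). Applying (U3) to the path up to $u$ shows that $u$ is within distance $w2^{i+1}$ of $P$. Along each axis this leaves at most $5w2^i$ consecutive integers, of which at most $\lceil5w/2\rceil\le3w$ are multiples of $2^{i+1}$. So $u$ belongs to a set $U$ of at most $h(3w)^d$ nodes that depends only on $P$. Grouping the paths by $u$ gives
\[
\B D(q,p)=\sum_{u\in U}\B G(q,u)\,\B F(u,p),\qquad p\in P,\ q\in Q .
\]
Here $\B F(u,p)$ sums over the paths from $(l,p)$ to $u$ whose other nodes have scale at most $i$, and $\B G(q,u)$ sums over all paths from $u$ to $(t,q)$. The submatrix thus factors through dimension $C|U|\le\rho$.

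Finally, a squared Frobenius norm is at most the rank times the squared spectral norm, and $\|\B D[Q,P]\|_2^2\le\|\B D\|_2^2=\kappa_{tl}^2N_t/N_l$.
\end{proof}

\subsubsection{Proof of Proposition 2}

Define the \emph{level} of $(q,p)$ as the least $i\in\{i_0,\dots,J\}$ for which the $i$-tiles of $p$ and $q$ are neighbors. If there is no such $i$, then $\B D(q,p)=0$ by Lemma~\ref{lem:rank}. Let $M_i$ be the number of $i$-tiles.

Let $(q,p)$ have level $i$. Since $i\ge i_0$, the points of $G_0$ that round to $p$ all lie in the $i$-tile of $p$. Those that round to $q$ form a fraction $M_i/N_t$ of the $i$-tile of $q$. A tile has at most $3^d$ neighbors. Counting only the draws that choose this $i$, we get
\begin{equation}\label{eq:pi}
\pi_{tl}(q,p)\ge\frac1{J+1}\cdot\frac1{N_l}\cdot\frac{M_i}{3^dN_t}>0 .
\end{equation}

The pairs of level $i_0$ are covered by at most $3^dM_{i_0}$ products of two $i_0$-tiles. For $i>i_0$, a pair of level $i$ lies in a product of two $(i-1)$-tiles that are not neighbors but are contained in neighboring $i$-tiles. There are at most $4^d3^dM_i$ such products. In both cases Lemma~\ref{lem:rank} gives
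\begin{equation}\label{eq:frob}
\sum_{(q,p)\text{ of level }i}\|\B D(q,p)\|_F^2\le12^dM_i\,\rho\,\kappa_{tl}^2\,\frac{N_t}{N_l}.
\end{equation}
The expectation in the proposition is the sum of $\|\B D(q,p)\|_F^2/(N_t^2\pi_{tl}(q,p))$ over the pairs that have a level. By (\ref{eq:pi}) and (\ref{eq:frob}), level $i$ contributes at most
\[
\frac{3^d(J+1)N_l}{M_iN_t}\cdot12^dM_i\,\rho\,\kappa_{tl}^2\,\frac{N_t}{N_l}=36^d(J+1)\,\rho\,\kappa_{tl}^2 .
\]
There are at most $J+1$ levels, and $36^d(J+1)^2\rho=\chi$. \qed

\subsubsection{Proof of Theorem 1}

\emph{Cost.} There are $rT$ pairs, each with $O(Lw^d)$ stored nodes. By Proposition~\ref{prop:local}, their values and data, together with the statistics, determine the local derivatives of all active nodes. Backpropagation restricted to the active nodes sums over the paths made of active nodes. By Proposition~\ref{prop:local} again, the adjoint in Algorithm~\ref{alg} is $\B a_l=\B D_{tl}(y_t,x_l)^\top\lambda_t$. So the algorithm performs the updates (\ref{eq:update}) at the stated cost.

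\emph{One statistic.} The first claim of Proposition~\ref{prop:moment} shows that (\ref{eq:est}) has mean (\ref{eq:A}). Fix a vector $\B v$. By the second claim, the $l$th term of $\widehat{\B A}_t(x,y)^\top\B v$ has second moment at most $\chi\kappa_{tl}^2\beta_l^2\|\B v\|^2$. Summing over $l$ with Minkowski's inequality and averaging $r$ independent pairs gives
\begin{equation}\label{eq:one}
\E\widehat{\B A}_t=\B A_t,\qquad
\E\|(\widehat{\B A}_t-\B A_t)^\top\B v\|^2\le\frac{\sigma^2}r\|\B v\|^2 .
\end{equation}
If $T=1$, then $\widehat{\B g}$ is the $\theta$-part of $\widehat{\B A}_L^\top$. Parameters read only by layer $l$ receive only the $l$th term. This proves (a).

\emph{Several statistics.} The update for $t$ changes $\lambda_s$ only for $s<t$. So $\lambda_t$ has its final value when it is used, and it depends only on the pairs drawn for statistics after $t$. From now on $\lambda$ denotes the final value. Put
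\[
\xi^{(t)}=(\widehat{\B A}_t-\B A_t)^\top\lambda_t,\qquad
\xi=(\xi_\theta,\xi_\mu)=\sum_{t\in\cT}\xi^{(t)} .
\]
By (\ref{eq:one}), the $\xi^{(t)}$ taken in decreasing order of $t$ are martingale differences. They take finitely many values, so all moments are finite. Hence $\E\xi=0$ and
\begin{equation}\label{eq:xi}
\E\|\xi\|^2=\sum_{t\in\cT}\E\|\xi^{(t)}\|^2\le\frac{\sigma^2}r\,\E\|\lambda\|^2 .
\end{equation}
Summing the updates gives $\lambda=\B e+\B A_\mu^\top\lambda+\xi_\mu$ and $\widehat{\B g}=\B A_\theta^\top\lambda+\xi_\theta$. Together with (\ref{eq:chain}), this yields
\begin{equation}\label{eq:err}
\lambda=\B R^\top(\B e+\xi_\mu),\qquad
\widehat{\B g}-\B g=(\B R\B A_\theta)^\top\xi_\mu+\xi_\theta .
\end{equation}
Thus $\E\widehat{\B g}=\B g$ for every $r$. Since $\E\xi_\mu=0$, we also have $\E\|\lambda\|^2\le\gamma^2(1+\E\|\xi\|^2)$. Inserting this in (\ref{eq:xi}) and using $\gamma^2\sigma^2/r\le1/2$ gives $\E\|\xi\|^2\le2\gamma^2\sigma^2/r$.

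By (\ref{eq:err}) and the Cauchy--Schwarz inequality, $\|\widehat{\B g}-\B g\|^2\le(1+\gamma^2)\|\xi\|^2$. The matrix $\B R$ has unit diagonal, so $\gamma\ge1$, and (b) follows. \qed

\subsection{Proofs of Theorem 2 and Corollary 1}

\subsubsection{Preparation lemmas for Theorem 2}

\begin{lemma}\label{lem:flat}
The matrix $\B W$ is orthogonal, and its entries have absolute value at most $K^{-1/2}$.
\end{lemma}

\begin{proof}
Each map (\ref{eq:golay}) is orthogonal. Let $s_1,\dots,s_k$ be the shifts. A path through the channels $c_0,\dots,c_k\in\{0,1\}$ has weight $\pm2^{-k/2}$ and displacement $\sum_ic_{i-1}s_i$. By uniqueness of binary expansions along each axis, the displacement determines $c_0,\dots,c_{k-1}$. So at most one path contributes to each entry.
\end{proof}

We write $\odot$ for the entrywise product.

\begin{lemma}\label{lem:msg}
Let $\B z$ be uniform on $\{\pm1\}^{2N}$, let $Y$ be a function of $\B z$ with at most $2^S$ values, and put $\overline{\B z}=\E[\B z\mid Y]$. For every fixed $\B u\in\mathbb R^{2N}$,
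\[
\text{(i) }\ \E\|\overline{\B z}\odot\B u\|^2\le2S\|\B u\|_\infty^2,\qquad
\text{(ii) }\ \E\|\B W(\overline{\B z}\odot\B u)\|_\infty^2\le\frac{2k}K\|\B u\|^2,\qquad
\text{(iii) }\ \E(\overline{\B z}^\top\B u)^2\le\|\B u\|^2 .
\]
\end{lemma}

\begin{proof}
Let $I$ denote mutual information in nats. Pinsker's inequality gives $\E\,\overline z_i^{\,2}\le2I(z_i;Y)$. The $z_i$ are independent, so $\sum_iI(z_i;Y)\le I(\B z;Y)\le S\ln2$. This proves (i).

By Jensen's inequality, it suffices to prove (ii) and (iii) with $\B z$ in place of $\overline{\B z}$. Then (iii) is an equality. For (ii), the $i$th entry $\zeta_i$ of $\B W(\B z\odot\B u)$ is a Rademacher sum with variance $v_i=\sum_jW_{ij}^2u_j^2$. Lemma~\ref{lem:flat} gives $v_i\le\|\B u\|^2/K$ and $\sum_iv_i=\|\B u\|^2$. Khintchine's inequality gives $\E\zeta_i^{2k}\le(2k-1)!!\,v_i^k\le k^kv_i^k$. Therefore
\[
\E\max_i\zeta_i^2\le\Bigl(\sum_i\E\zeta_i^{2k}\Bigr)^{1/k}\le k\,K^{-1+1/k}\|\B u\|^2=\frac{2k}K\|\B u\|^2 .\qedhere
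\]
\end{proof}

\subsubsection{Proof of Theorem 2}

Let $\B z_i$ and $\B z_i'$ be the first and second conditioning maps of block $i$, for $0\le i\le m$. At $\theta=0$ all activations vanish, and a gate has Jacobian $\operatorname{diag}(\B z)$. Hence
\begin{equation}\label{eq:g}
g=\frac1{2N}\,\B 1^\top\operatorname{diag}(\B z_m'\odot\B z_m)\,\B W\cdots\B W\operatorname{diag}(\B z_0'\odot\B z_0)\,\B 1 .
\end{equation}
All the matrices are orthogonal, so averaging over $\B z_m'$ gives $\E g=0$ and $\E g^2=1/(2N)$.

Fix the seed. Since the activations vanish, the state after each gate is a function of that gate's conditioning map and the state after the previous gate. Let $\Pi$ be the sequence of these $2m+2$ states. It determines $\widehat g$. The event that $\Pi$ takes a given value is an intersection of conditions, one on each conditioning map. Given $\Pi$, the maps are therefore independent. Their conditional means $\overline{\B z}_i$ and $\overline{\B z}_i'$ depend only on the states before and after the gate in question. Given the earlier states, each map is uniform, so Lemma~\ref{lem:msg} applies to its conditional mean.

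Define
\[
\B u_0=\B 1,\qquad \B y_i=\overline{\B z}_i\odot\B u_i,\qquad \B u_{i+1}=\B W(\overline{\B z}_i'\odot\B y_i).
\]
Expression (\ref{eq:g}) is linear in each conditioning map. By conditional independence,
\[
\overline g:=\E[g\mid\Pi]=\frac1{2N}\,\overline{\B z}_m'^{\top}\B y_m .
\]
The vector $\B u_i$ is determined by the states before $\B z_i$ is read, and $\B y_i$ by the states before $\B z_i'$ is read. Parts (i) and (ii) of Lemma~\ref{lem:msg} thus give
\[
\E\|\B y_i\|^2\le2S\,\E\|\B u_i\|_\infty^2,\qquad
\E\|\B u_{i+1}\|_\infty^2\le\frac{2k}K\,\E\|\B y_i\|^2 .
\]
Starting from $\|\B u_0\|_\infty=1$ and ending with part (iii), we obtain
\[
\E\,\overline g^{\,2}\le\frac{2S}{(2N)^2}\left(\frac{4kS}K\right)^m=\frac SN\left(\frac{4kS}K\right)^m\E g^2 .
\]
This holds for every seed, and hence on average over the seed. The first claim follows from $(\E\,\widehat gg)^2=(\E\,\widehat g\,\overline g)^2\le\E\,\widehat g^{\,2}\,\E\,\overline g^{\,2}$.

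If the method is unbiased, then $\E\,\widehat gg=\E g^2=1/(2N)$, and the first claim becomes
\begin{equation}\label{eq:second}
\E\,\widehat g^{\,2}\ge\frac1{2S}\left(\frac K{4kS}\right)^m .
\end{equation}
The average of $\operatorname{Var}(\widehat g)$ over inputs is $\E\,\widehat g^{\,2}-\E g^2$, which proves the second claim. \qed

\subsubsection{Proof of Corollary 1}

PairProbe is unbiased given the data, so its total variance is $v+\E\|\widehat{\B g}-\B g\|^2$. This is at most $2v$ by Theorem~\ref{thm:main}(b).

For the converse, split the pixels into $N'$ equal groups. In each channel, let the conditioning maps be constant on each group, with independent uniform values. For $m=0$ this is the same problem on $N'$ pixels. So $g$ has mean zero and variance $v$, and (\ref{eq:second}) gives total variance at least $1/(2S)$. \qed

\subsection{Proof of Theorem 3}

By Theorem~\ref{thm:main}, it suffices to compute the stored nodes and the statistics that nodes read. Let $a$ be the least power of two with $a\ge w(J+1)$. A \emph{$j$-box} is a product of half-open cyclic intervals with lengths between $\min(n,a2^j)$ and $\min(n,2a2^j)$. In the first three steps we assume that the statistics read by the nodes are known.

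\emph{Evaluating the encoder.} We define a procedure $\mathrm{Enc}(j,Q)$ that returns all encoder nodes of scale $j$ in a $j$-box $Q$. By (U1) and (U3), their ancestors lie in the box $Q^+$ obtained by adding $w2^j$ at each end of each side, with lengths capped at $n$. If $j>0$, cut each side of $Q^+$ into the fewest equal parts of length at most $a2^j$. This gives $O(1)$ boxes, each a $(j-1)$-box. Call $\mathrm{Enc}(j-1,\cdot)$ on them one at a time and keep the results. Then evaluate the requested nodes and their ancestors of scale $j$, in layer order. By (U2), all their parents are available.

Each level of the recursion holds $O(hCa^d)$ numbers, so the memory is $O(hCa^d(J+1))$. A side of $Q$ either equals $n$ or is at least $a2^j$. Hence $\operatorname{vol}Q^+\le(1+2w/a)^d\operatorname{vol}Q$. By the choice of $a$, the enlarged boxes at any one level of the recursion have total volume at most $e^{2d}\operatorname{vol}Q$. Level $i$ therefore evaluates $O(h2^{-id}\operatorname{vol}Q)$ nodes, and the whole call evaluates $O(h\operatorname{vol}Q)$. Calling $\mathrm{Enc}$ on a partition of the image into $J$-boxes visits every encoder node with $O(hN)$ evaluations.

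\emph{The case $T=1$.} During this sweep, copy each encoder node of scale $j$ that is within distance $16w2^j$ of a probing point. Consider a stored decoder node. By (U1) and (U3), this node and its ancestors in the decoder are each within distance $7w2^{j}$ of a probing point, where $j$ is their own scale. By (U2) and (U3), an encoder parent of scale $j'$ of any of them is within distance $7w2^{j'+1}+w2^{j'+1}=16w2^{j'}$, so it has been copied. All stored nodes thus follow from $O(rLw^d)$ further evaluations, in memory $O(rLCw^d)$. No node reads the loss, so this case is complete.

\emph{Evaluating the whole decoder.} Traverse the dyadic cubes of side $\min(n,a2^j)$ depth first, for $j=J,J-1,\dots,0$. At a cube $Q$ of level $j$, compute the decoder nodes of scale $j$ within distance $2w2^j$ of $Q$, and hold them while visiting the subcubes of $Q$.

To compute them, evaluate them in layer order together with their decoder ancestors of scale $j$. By (U2) and (U3), all these nodes and their parents are within distance $4w2^j$ of $Q$. Parents in the decoder at scale $j+1$ are held at the cube above $Q$, since $4w2^j=2w2^{j+1}$. Parents in the encoder have scale $j-1$, $j$ or $j+1$. They are supplied by $O(1)$ calls to $\mathrm{Enc}$ on boxes of volume $O(\operatorname{vol}Q)$. Each level thus costs $O(hN)$ evaluations. The traversal visits every decoder node with $O(h(J+1)N)$ evaluations, in memory $O(hCa^d(J+1))$.

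\emph{The general case.} Take $t\in\cT$ in increasing order. The first $t$ layers form a U-shaped network that reads only statistics already computed. If $t$ is in the encoder, sum the values of layer $t$ returned by $\mathrm{Enc}$ on a partition of the image into $j(t)$-boxes. If $t$ is in the decoder, run the traversal and sum the values of layer $t$ inside each cube of level $j(t)$. Each pixel is counted once, so this gives $\mu_t$. A last encoder sweep and decoder traversal copy the stored nodes. The total is $O(Th(J+1)N)$ evaluations. Adding the costs in Theorem~\ref{thm:main}, and using $a\le2w(J+1)$, gives the stated bounds. \qed

\end{document}
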